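\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\calclayout

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\QQ{{\mathbb Q}}
\def\RR{{\mathbb R}}
\def\ZZZ{{\mathbf Z}}
\def\TTT{{\mathbf T}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}

\title{The cost of preserving convexity in value iteration for optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  This paper studies approximate value iteration for optimal stopping
  problems with affine dynamics and convex rewards in $[0,1]$. Cost is
  the number of reward evaluations, in the worst case over all
  dimensions. A scheme is said to preserve convexity if, for every
  random seed, its output is a convex and non-decreasing functional on
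  the bounded non-negative convex rewards. For horizon $T$ and mean
  absolute error $\eps$, the least cost of such a scheme is shown to
  lie between $(150\eps)^{-2T}$ and $(4/\eps)^{2T}$. The error of the
  full random tree is therefore optimal in this class up to an
  absolute constant. For perpetual problems with discount factor
  $\beta\geq1/2$ and small $\eps$, the logarithm of the least cost is
  of order $\log^2(1/\eps)/(1-\beta)$. If the evaluation points do not
  depend on the reward, monotonicity alone forces a cost exponential
  in $\min(T,\eps^{-2})$ for small $\eps$. Without either property,
  $(2T)^{O(\log^2(1/\eps))}$ evaluations suffice.
\end{abstract}

\maketitle

\smallskip
\noindent \textbf{Keywords.} Bermudan options, Convexity, Lower
bounds, Monotone schemes, Value iteration

\section{Introduction}
\label{sec_intro}

Numerical methods for dynamic programming are often designed to share
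the structure of the Bellman operator. For an optimal stopping problem,
such as the pricing of a Bermudan option, this operator reads
$$
(\mathcal{T}v)(z)=\max\big(r(z),\ \beta\,\EE[v(f(W,z))]\big),
$$
with reward $r$, discount factor $\beta$, disturbance $W$, and
transition function $f$. It is built from maxima and averages, so it is
monotone, and it preserves convexity when $r$ is convex and $f$ is
affine in $z$. Hinz \cite{hinz} and Yee \cite{yee_finite,yee_infinite}
exploit this structure. In \cite{yee_infinite}, a sampled disturbance
is combined with a function approximation that is assumed to be linear,
to keep convex functions convex and, for the error bounds, to be
monotone. Random trees \cite{bg_tree}, stochastic meshes
\cite{bg_mesh}, quantization \cite{bally_pages}, and averagers
\cite{gordon} likewise use only maxima and non-negative weights. When
the dimension is large, the known guarantees for general dynamics are
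of two kinds:
\begin{itemize}
\item The random tree keeps the structure and its cost does not depend
  on the dimension, but it is exponential in the horizon.
\item The method of Chen and Goldberg \cite{chen_goldberg} is
  polynomial in the horizon at fixed accuracy, and that of Beck,
  Jentzen, Kleinberg, and Kruse \cite{beck} is polynomial in the
  inverse accuracy at a fixed discount factor. Both subtract one
  estimate from another and so give up the structure.
\end{itemize}
It is natural to hope that a better choice of points, weights, or
function approximation would combine the two advantages.

This paper shows that no such choice exists in the worst case. Call a
randomized scheme \emph{convexity preserving} if, for every seed, its
output is a convex and non-decreasing functional on the bounded
non-negative convex rewards. The scheme may know the dynamics and may
use unlimited arithmetic. Only reward evaluations are counted. The main
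result (Theorem \ref{thmMain}) states that the least cost $N^*$ of mean
absolute error $\eps$, in the worst case over all dimensions and all
convex rewards in $[0,1]$, satisfies
$$
(150\eps)^{-2T}\leq N^*\leq(4/\eps)^{2T}
$$
for undiscounted problems with horizon $T$. The upper bound comes from
the random tree. For perpetual problems with $\beta\geq1/2$ and
$\eps\leq10^{-3}$, $\log N^*$ is of order $\log^2(1/\eps)/(1-\beta)$.
Hence neither polynomial bound in the second item above can be attained
by a convexity preserving scheme. The hard problems have linear
dynamics and Lipschitz rewards, and for horizon $T$ their dimension is
$O(T\log(2/\eps))$.

Each of the two properties is also an obstruction by itself, for small
$\eps$ and when the information is chosen independently of the reward.
A bounded convex functional needs exponentially many linear
measurements of the reward in the horizon, even if exact integrals are
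allowed (Theorem \ref{thmLinear}). A monotone functional needs a number
of evaluations exponential in $\min(T,\eps^{-2})$ (Theorem
\ref{thmMonotone}). These results resemble Godunov's order barrier for
monotone difference schemes \cite{godunov}.

Lower bounds for general Markov decision processes are given in
\cite{chow_tsitsiklis,belomestny}. By \cite{chen_goldberg}, no bound
exponential in the horizon can hold at fixed accuracy for all randomized
methods for optimal stopping. The exponential size of conditionally
sampled trees in stochastic programming is studied in
\cite{shapiro,reaiche}, and the upward bias of the random tree was
identified in \cite{bg_tree}. These works concern particular
estimators. The new step here is to show that the same bias is present
in every convex and monotone functional of few evaluations, and to
bound it from below by an entropy argument.

Section \ref{sec_problem} fixes the model and the classes of schemes,
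and Section \ref{sec_tree} bounds the error of the random tree. The
main result is proved in Section \ref{sec_convex} and extended in
Section \ref{sec_extensions}. Section \ref{sec_monotone} treats
monotone schemes. For comparison, Section \ref{sec_free} gives an
unrestricted scheme of quasi-polynomial cost. Some open questions are
collected in Section \ref{sec_conclusion}.

\section{Problem setting}
\label{sec_problem}

Let $\ZZZ\subseteq\RR^d$ be convex. The state starts at $Z_0=z_0$ and
evolves by
$$
Z_{t+1}=f(W_{t+1},Z_t),
$$
where the disturbances $W_t$ are independent and identically
distributed, and $f$ is measurable, takes values in $\ZZZ$, and is
affine in its second argument. These data form a \emph{model}. Let
$\mathcal{R}$ be the cone of bounded, measurable, non-negative convex
functions on $\ZZZ$. The value function for a reward
$r\in\mathcal{R}$ is
$$
v^r(z)=\sup_{\tau\leq T}\EE[\beta^\tau r(Z_\tau)\mid Z_0=z],
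$$
where $\tau$ runs over finite stopping times. In the \emph{finite case},
$1\leq T<\infty$ and $\beta=1$. In the \emph{perpetual case},
$T=\infty$ and $0<\beta<1$. Throughout, $0<\eps\leq1$, and logarithms
are natural unless a base is shown.

\begin{defn}
  A \emph{scheme of cost $N\geq1$} for a given model draws a seed
  $\omega$, evaluates $r\in\mathcal{R}$ at no more than $N$ points of
  $\ZZZ$, and returns a number $\widehat v_\omega(r)$. Each point, and
  the output, may be any jointly measurable function of $\omega$ and
  the values seen so far. The scheme is \emph{non-adaptive} if the
  points depend only on $\omega$. It has \emph{error} $\eps$,
  respectively \emph{bias} $\eps$, if
  $$
  \EE|\widehat v_\omega(r)-v^r(z_0)|\leq\eps, \quad\text{respectively}\quad
  |\EE\,\widehat v_\omega(r)-v^r(z_0)|\leq\eps,
  $$
  for all $r\in\mathcal{R}$ with $r\leq1$.
\end{defn}

The upper bounds below control the error. The lower bounds for schemes
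assume only the weaker condition on the bias.

\begin{defn} \label{defPreserve}
  A scheme is \emph{monotone} if $r\mapsto\widehat v_\omega(r)$ is
  non-decreasing on $\mathcal{R}$ for every $\omega$, and
  \emph{convex} if this map is convex on $\mathcal{R}$ for every
  $\omega$. It is \emph{convexity preserving} if it is both.
\end{defn}

The exact map $r\mapsto v^r(z_0)$ has both properties, being a supremum
of positive linear functionals. To explain the name, suppose that
$\zeta_i(z)$ is the state reached from $z$ under a fixed sequence of
disturbances. The functions $r(\zeta_i(z))$ are then convex, and one
would like to combine them into a convex approximation of $v^r$. The
following familiar rule identifies the combinations that always
succeed.

\begin{lemma} \label{lemmaComposition}
  Let $G:[0,\infty)^N\to\RR$. Then $G(h_1(z),\dots,h_N(z))$ is convex
  in $z$ for all $\ZZZ$ and all $h_1,\dots,h_N\in\mathcal{R}$ if and
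  only if $G$ is convex and non-decreasing.
\end{lemma}
\begin{proof}
  Sufficiency is immediate. Conversely, affine functions $h_i$ on an
  interval show that $G$ is convex. For $y,y'\in[0,\infty)^N$, the
  function $G(y+|z|y')$ is even and convex on $[-1,1]$, and so
  $G(y)\leq G(y+y')$.
\end{proof}

Definition \ref{defPreserve} covers every method that applies maxima,
non-negative linear combinations, additions of constants, and limits
to reward values, with points and weights chosen independently of the
reward. This includes trees and meshes of any shape. It also includes
the fixed points of \cite{yee_infinite} when the function approximation
is a positive linear operator on grid values. Least squares regression
and the maximum of tangents are not monotone in general and are not
covered, even though the latter returns a convex function of $z$.

\section{Value iteration on a random tree}
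\label{sec_tree}

The random tree of \cite{bg_tree} gives each node $b$ independent
successors, down to depth $n$. It then runs backward induction, with
expectations replaced by averages over the successors. The next lemma
shows that $b$ need not grow with $n$.

\begin{lemma} \label{lemmaTree}
  Consider any Markov chain with a fixed initial state and payoffs
  $g_0,\dots,g_n$ that are measurable functions of the state with
  values in $[0,1]$. Let $V_0$ be the optimal stopping value and
  $\widehat V_0$ its random tree estimate with $b\geq2$. Then
  $\EE(\widehat V_0-V_0)^2\leq 6/b$.
\end{lemma}
\begin{proof}
  Write $V_n=g_n$ and $V_t=\max(g_t,C_t)$, where $C_t$ is the
  continuation value. Fix a state $z$ at time $t<n$, and let $Z'$ be a
  random successor. Put $e=\widehat V_{t+1}(Z')-V_{t+1}(Z')$ and
  $e'=V_{t+1}(Z')-C_t(z)$, so that $\EE e'=0$. The error in the
  continuation value is the average of $b$ independent copies of
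  $e+e'$. Taking the maximum with $g_t(z)$ does not increase its size,
  and so
  $$
  \EE(\widehat V_t(z)-V_t(z))^2
  \leq(\EE e)^2+\frac2b\operatorname{Var}e+\frac2b\EE (e')^2
  \leq\EE e^2+\frac2b\EE (e')^2 .
  $$
  Iterating along the chain gives
  $\EE(\widehat V_0-V_0)^2\leq\frac2b\sum_{t<n}\EE(V_{t+1}^2-C_t^2)$.
  Since $0\leq C_t\leq V_t\leq1$ and $\EE C_t=\EE V_{t+1}$, the sum is
  at most
  $$
  \EE V_n^2+\sum_{t<n}\EE(V_t^2-C_t^2)
  \leq1+2\sum_{t<n}\EE(V_t-V_{t+1})\leq3. \qedhere
  $$
\end{proof}

In the perpetual case, put
$T_\eps=\lceil\log(2/\eps)/(1-\beta)\rceil$. For $r\leq1$, restricting
to $\tau\leq T_\eps$ changes the value by at most
$\beta^{T_\eps}\leq\eps/2$.

\begin{theorem} \label{thmUpper}
  Every model admits a non-adaptive convexity preserving scheme with
  error $\eps$, whose cost is at most $(4/\eps)^{2T}$ in the finite
  case and at most $(8/\eps)^{2T_\eps}$ in the perpetual case.
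\end{theorem}
\begin{proof}
  The random tree is non-adaptive and convexity preserving. With
  $b=\lceil6/\eps^2\rceil$ and depth $T$, it has error $\eps$ by Lemma
  \ref{lemmaTree}, and it has at most $2b^T\leq(4/\eps)^{2T}$ nodes.
  In the perpetual case, apply this with payoffs $\beta^tr$, depth
  $T_\eps$, and error $\eps/2$.
\end{proof}

\section{Lower bounds under convexity}
\label{sec_convex}

\subsection{Reduction to a finite tree}

Let $\TTT$ be the set of nodes of the complete $b$-ary tree of depth
$n$, and let $|u|$ denote the depth of a node $u$. Ancestors are always
strict, and a subtree includes its root. For an array
$y\in\RR^{\TTT}$, let $\Phi(y)$ be the value of stopping a uniform
random walk from the root to the leaves, with payoff $y_u$ at $u$ and a
forced stop at the leaves. The map $\Phi$ commutes with increasing
affine changes of the payoff scale.

\begin{lemma} \label{lemmaEmbed}
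  Let $1\leq n\leq T$ be an integer, and let $b$ be the least power of
  two with $b\geq6/\eps^2$. There are a model $\mathcal{M}(n,\eps)$,
  with linear $f$ and $d\leq(n+1)\log_2(24/\eps^2)$, and a linear order
  preserving map $y\mapsto r_y$ from $[0,\infty)^{\TTT}$ to
  $\mathcal{R}$, such that:
  \begin{itemize}
  \item $v^{r_y}(z_0)=\beta^n\Phi(y)$,
  \item for each $z$, $r_y(z)$ is a non-negative multiple of one
    coordinate of $y$, and
  \item if $y\leq1$, then $r_y\leq1$ and $r_y$ is $3$-Lipschitz for
    $\|\cdot\|_1$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Write $b=2^\ell$. Let $W$ be uniform on the $b$ vertices of
  $[0,1]^{\ell+1}$ whose first coordinate is one. A state consists of
  $n+1$ blocks in $[0,1]^{\ell+1}$. Set $z_0=0$ and
  $$
  f(w,(z^1,\dots,z^{n+1}))=(w,z^1,\dots,z^n).
  $$
  Identify $\TTT$ with the disturbance sequences of length at most $n$.
  They lead to distinct vertices $z_u$ of the cube $\ZZZ$, each with
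  last block zero. After time $n$, the state is a vertex whose last
  block is not zero. Define
  $$
  r_y(z)=\sum_{u\in\TTT}\beta^{n-|u|}y_u\,(1-3\|z-z_u\|_1)^+ .
  $$
  On the cube, $\|z-z_u\|_1$ is affine in $z$, so each term is convex.
  Distinct vertices are at distance at least one, so the terms have
  disjoint supports. The discounted reward is $\beta^ny_u$ at $z_u$ and
  is zero after time $n$. All three claims follow.
\end{proof}

Adaptive evaluation is of no use to a convexity preserving scheme.

\begin{lemma} \label{lemmaAdaptive}
  For a convexity preserving scheme of cost $N$ on
  $\mathcal{M}(n,\eps)$ and any seed $\omega$, the function
  $G(y)=\beta^{-n}\widehat v_\omega(r_y)$ is convex, non-decreasing,
  and depends on at most $N$ coordinates of $y$.
\end{lemma}
\begin{proof}
  Only the last claim needs proof. Run the scheme on $y=0$. Its
  evaluations involve a set $\Lambda$ of at most $N$ coordinates, and
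  $G(y'')=G(0)$ whenever $y''\geq0$ vanishes on $\Lambda$. Write
  $y=y'+y''$ with $y'=y\one_\Lambda$. For $0<\alpha<1$,
  $$
  G(y')\leq G(y)\leq(1-\alpha)\,G\Big(\frac{y'}{1-\alpha}\Big)
  +\alpha\,G\Big(\frac{y''}{\alpha}\Big).
  $$
  The last term equals $\alpha G(0)$. The convex function
  $t\mapsto G(ty')$ is continuous at $t=1$, so letting $\alpha\to0$
  gives $G(y)=G(y')$.
\end{proof}

\subsection{The main inequality}

The idea of the next lemma is as follows. Offer a good payoff at rare
random nodes. If $G$ is accurate, its subgradient acts as a flow that
ends at these nodes and otherwise runs to the leaves. By convexity, the
same flow bounds $G$ from below at every other array. Now take an array
that is a martingale with rare fair jumps, and place the good payoffs
just before those jumps that would hurt the flow. This produces a gain
from hindsight unless the flow splits widely at a typical step, and so
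much splitting requires many leaves.

\begin{lemma} \label{lemmaMain}
  Let $n\geq1$, $b\geq2$, and $N\geq1$. There are finitely supported
  probability measures $\mu_0,\dots,\mu_4$ on $[0,1]^{\TTT}$, depending
  only on $n$ and $b$, and numbers $\lambda_0,\dots,\lambda_4$ with
  $\sum_j|\lambda_j|\leq18$, depending only on $n$ and $N$, such that
  \begin{equation} \label{eqMain}
    \sum_{j=0}^4\lambda_j\int(G-\Phi)\,\mathrm{d}\mu_j
    \geq\frac18N^{-1/(2n)}-\frac12b^{-1/2}
  \end{equation}
  for every convex non-decreasing $G:[0,1]^{\TTT}\to\RR$ that depends
  on at most $N$ coordinates.
\end{lemma}
\begin{proof}
  Substitute $x=2y-1$ and replace $G$ by $2G-1$. This doubles
  $G-\Phi$, so it suffices to work on $[-1,1]^{\TTT}$ and obtain
  coefficients with $\sum_j|\lambda_j|\leq9$. Put
  $$
  p=\frac1{2n},\qquad q=(1-p)^n,\qquad \rho=\frac{1-2p}{1-p},
  $$
  with the convention $0^0=1$. The proof has five steps.

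  1) \emph{Test arrays.} Mark each internal node independently with
  probability $p$, and let $s_u\in\{0,1\}$ indicate a mark at $u$. Call
  a node \emph{open} if it has no marked ancestor. Let $L$ be the set of
  open leaves and $D$ the set of nodes that are not open. Let $x^0$
  equal $1/2$ at open marked nodes, $0$ on $L$, and $-1/2$ elsewhere.
  Put
  $$
  x^1=2x^0,\qquad x^2=x^0+\one_D,\qquad x^3=x^0-\tfrac12\one_L .
  $$
  For each of these four arrays, stopping at the first mark, or at the
  leaf if there is none, collects the largest entry on every path.
  Hence
  $$
  \EE\Phi(x^0)=\EE\Phi(x^2)=\frac{1-q}2,\qquad
  \EE\Phi(x^1)=1-q,\qquad \EE\Phi(x^3)=\frac{1-q}2-\frac q2 .
  $$

  For the fifth array, give each internal node $u$ a Bernoulli variable
  $\gamma_u$ with mean $2p$ and a uniform vector $\xi_u\in\{-1,1\}^b$
  indexed by its children. All of these are independent. Let $I_u$
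  indicate that $\gamma=0$ at every ancestor of $u$. Whenever
  $I_u\gamma_u=1$, let $x^4$ equal $\xi_u(c)$ on the whole subtree of
  each child $c$ of $u$. Set $x^4=0$ elsewhere. The stopping value at
  such a node $u$ is the positive part of the average of $b$ fair
  signs. Each path meets at most one such node, and so
  $\EE\Phi(x^4)\leq\frac12b^{-1/2}$. Let $\mu_j$ be the law of $x^j$,
  and write $\Delta_j=\EE[G(x^j)-\Phi(x^j)]$.

  2) \emph{The subgradient.} The point $x^0$ is interior. For each
  configuration $s$ of marks, fix a subgradient $\nu=\nu(s)$ of $G$ at
  $x^0$. It is non-negative and vanishes outside a fixed set of at most
  $N$ nodes. Apply $G(x)\geq G(x^0)+\langle\nu,x-x^0\rangle$ to
  $x^1,x^2,x^3$ and take expectations. This gives
  $\EE\langle\nu,x^0\rangle\leq(1-q)/2+\Delta_1-\Delta_0$ and
  \begin{equation} \label{eqFlow}
    \EE\langle\nu,\one_D\rangle\leq\Delta_2-\Delta_0,\qquad
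    m:=\EE\langle\nu,\one_L\rangle\geq q-2(\Delta_3-\Delta_0).
  \end{equation}
  Applying it to $x^4$ shows that, under any coupling of $s$ and $x^4$,
  \begin{equation} \label{eqAbove}
    \EE\langle\nu,x^4\rangle
    \leq\EE G(x^4)-\EE G(x^0)+\EE\langle\nu,x^0\rangle
    \leq\tfrac12b^{-1/2}+\Delta_4+\Delta_1-2\Delta_0 .
  \end{equation}

  3) \emph{A coupling.} For an internal node $u$, let $F_u\in\RR^b$ be
  the vector whose entry at a child $c$ is the total of $\nu$ over the
  subtree of $c$. Then
  $$
  \langle\nu,x^4\rangle=\sum_uI_u\gamma_u\langle\xi_u,F_u\rangle .
  $$
  Order the internal nodes by non-decreasing depth, and let $s_{<u}$
  denote the marks of the nodes preceding $u$. For $i=0,1$, the vector
  $$
  F_u^i=\EE[F_u\mid s_{<u},\,s_u=i]
  $$
  is a function of $s_{<u}$. From each pair $\{\xi,-\xi\}$ of sign
  vectors, select one with $\langle\xi,F_u^0\rangle\leq0$. The selected
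  vectors form a set $H_u$, again a function of $s_{<u}$. Now construct
  the marks in order by
  $$
  s_u=\gamma_u\,\one\{\xi_u\in H_u\}.
  $$
  The set $H_u$ contains exactly half of the sign vectors. Therefore,
  given all variables at earlier nodes, $(\gamma_u,s_u)$ equals $(1,1)$,
  $(1,0)$, and $(0,0)$ with probabilities $p$, $p$, and $1-2p$. These
  pairs are thus independent, and the marks have the required law.

  The marks after $u$ are independent of all variables up to and
  including $u$. Conditioning on those variables therefore replaces
  $F_u$ by $F_u^{s_u}$. Averaging next over $(\gamma_u,\xi_u)$, with the
  variables at earlier nodes fixed, gives
  \begin{align*}
    \EE[\gamma_u\langle\xi_u,F_u\rangle\mid\text{earlier nodes}]
    &=\frac{2p}{2^b}\Big(\sum_{\xi\notin H_u}\langle\xi,F_u^0\rangle
      +\sum_{\xi\in H_u}\langle\xi,F_u^1\rangle\Big)\\
    &\geq\frac{p}{2^b}\sum_{\xi}|\langle\xi,F_u^0\rangle|-p\|F_u^1\|_1\\
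    &\geq\frac p{\sqrt2}\|F_u^0\|_2-p\|F_u^1\|_1 .
  \end{align*}
  The last step is Khintchine's inequality
  $\EE|\langle\xi,a\rangle|\geq\|a\|_2/\sqrt2$ for uniform signs
  \cite{szarek}. Let $O_u$ indicate that $u$ is open. It is a function
  of $s_{<u}$, and independence of the pairs gives
  $\EE[I_u\mid s]=O_u\rho^{|u|}$. Moreover,
  $$
  \sum_up\,\EE[O_u\|F_u^1\|_1]=\sum_u\EE[O_us_u\|F_u\|_1]
  =\EE\langle\nu,\one_D\rangle .
  $$
  It follows that
  \begin{equation} \label{eqBelow}
    \EE\langle\nu,x^4\rangle\geq
    \frac{p\rho^{n-1}}{\sqrt2}\sum_u\EE[O_u\|F_u^0\|_2]
    -\EE\langle\nu,\one_D\rangle .
  \end{equation}

  4) \emph{Entropy.} The claim of this step is that
  \begin{equation} \label{eqEntropy}
    (1-p)\sum_u\EE[O_u\|F_u^0\|_2]\geq m\,n\,N^{-1/(2n)} .
  \end{equation}
  Assume $m>0$, as otherwise there is nothing to prove. Define $F_u'$
  like $F_u$, but with $\nu\one_L$ in place of $\nu$, and put
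  $\bar F_u=\EE[F_u'\mid s_{<u}]$. Since $0\leq F_u'\leq O_u(1-s_u)F_u$,
  it holds that $0\leq\bar F_u\leq(1-p)O_uF_u^0$ entrywise.

  Define a probability measure on pairs of a mark configuration and a
  leaf by
  $$
  \QQ(s,l)=\frac1m\,\PP(s)\,\nu_l(s)\,\one\{l\in L(s)\},
  $$
  and let $U_t$ be the node at depth $t$ on the path to $l$. For
  $|u|=t<n$, the $\QQ$-probability of $U_t=u$ together with a given
  value of $s_{<u}$ is $\PP(s_{<u})\|\bar F_u\|_1/m$. Conditionally on
  this event, $U_{t+1}$ has law $\pi=\bar F_u/\|\bar F_u\|_1$. Hence
  $$
  \sum_{|u|=t}\EE\|\bar F_u\|_2=m\,\EE_\QQ\|\pi\|_2 .
  $$
  Let $\mathsf{H}$ denote Shannon entropy. Jensen's inequality gives
  $\|\pi\|_2^2=\sum_c\pi_ce^{\log\pi_c}\geq e^{-\mathsf{H}(\pi)}$.
  Conditioning does not increase entropy, so
  $\EE_\QQ\mathsf{H}(\pi)\leq h_t$, where
  $h_t=\mathsf{H}_\QQ(U_{t+1}\mid U_t)$. A second use of Jensen's
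  inequality gives $\EE_\QQ\|\pi\|_2\geq e^{-h_t/2}$. The node $U_t$
  determines its ancestors and $U_n$ takes at most $N$ values, so
  $$
  \sum_{t<n}h_t=\mathsf{H}_\QQ(U_n)\leq\log N .
  $$
  By convexity of the exponential,
  $\sum_{t<n}e^{-h_t/2}\geq nN^{-1/(2n)}$, which proves
  \eqref{eqEntropy}.

  5) \emph{Conclusion.} Put
  $$
  \theta=\frac{np\,\rho^{n-1}}{\sqrt2\,(1-p)}\,N^{-1/(2n)}\leq\frac1{\sqrt2}.
  $$
  By \eqref{eqBelow} and \eqref{eqEntropy},
  $\EE\langle\nu,x^4\rangle\geq\theta m-\EE\langle\nu,\one_D\rangle$.
  Together with \eqref{eqFlow} and \eqref{eqAbove}, this yields
  $$
  -(3+2\theta)\Delta_0+\Delta_1+\Delta_2+2\theta\Delta_3+\Delta_4
  \geq\theta q-\tfrac12b^{-1/2}.
  $$
  The absolute values of the coefficients sum to $6+4\theta\leq9$, and
  $$
  \theta q=\frac{(1-1/n)^{n-1}}{2\sqrt2}\,N^{-1/(2n)}
  \geq\frac{N^{-1/(2n)}}{2\sqrt2\,e}\geq\frac18N^{-1/(2n)}. \qedhere
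  $$
\end{proof}

\subsection{The least cost}

\begin{theorem} \label{thmLower}
  Let $1\leq n\leq T$ be an integer. Every convexity preserving scheme
  with bias $\eps$ on $\mathcal{M}(n,\eps)$ has cost
  $$
  N\geq\Big(\frac{\beta^n}{150\,\eps}\Big)^{2n}.
  $$
\end{theorem}
\begin{proof}
  Put $\eps'=\beta^{-n}\eps$, so that $b^{-1/2}\leq\eps'$. By Lemma
  \ref{lemmaAdaptive}, inequality \eqref{eqMain} holds for
  $G_\omega(y)=\beta^{-n}\widehat v_\omega(r_y)$ and every $\omega$. By
  Lemma \ref{lemmaEmbed}, $|\EE G_\omega(y)-\Phi(y)|\leq\eps'$ for all
  $y\in[0,1]^{\TTT}$. Averaging \eqref{eqMain} over $\omega$ gives
  $N^{-1/(2n)}\leq8(18+\frac12)\eps'\leq150\eps'$.
\end{proof}

For given $T$, $\beta$, and $\eps$, let $N^*$ be the least $N$ such that
every model, of any dimension, admits a convexity preserving scheme
with cost $N$ and error $\eps$.

\begin{theorem} \label{thmMain}
  In the finite case,
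  $$
  (150\eps)^{-2T}\leq N^*\leq(4/\eps)^{2T}.
  $$
  In the perpetual case with $1/2\leq\beta<1$ and $\eps\leq10^{-3}$,
  $$
  \frac{\log^2(1/\eps)}{128(1-\beta)}\leq\log N^*
  \leq\frac{4\log^2(1/\eps)}{1-\beta}.
  $$
\end{theorem}
\begin{proof}
  The upper bounds follow from Theorem \ref{thmUpper}. The first lower
  bound is Theorem \ref{thmLower} with $n=T$. For the second, put
  $A=\log(1/(150\eps))$ and $n=\lfloor A/(2\log(1/\beta))\rfloor$. Then
  $n\geq1$ because $A\geq\log4$. Since $\log(1/\beta)\leq2(1-\beta)$,
  it follows that $n\geq A/(8(1-\beta))$. Also $\beta^n\geq e^{-A/2}$,
  so Theorem \ref{thmLower} gives $\log N^*\geq nA$. It remains to note
  that $A\geq\frac14\log(1/\eps)$.
\end{proof}

For a fixed $\eps<1/150$, the dimension of $\mathcal{M}(T,\eps)$ is
linear in $T$. In the finite case, the cost on this model is therefore
exponential in both the dimension and the horizon.

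\section{Two extensions}
\label{sec_extensions}

This section concerns the finite case.

\subsection{Linear information}

One might try to avoid Theorem \ref{thmMain} by using integrals of the
reward in place of its values, or by allowing negative weights. A
\emph{linear information scheme of cost $N$} chooses $N$ linear
functionals, depending only on the seed, and computes its output from
their values at $r$. Bias and convexity are defined as before. An
example of a convex scheme of this kind is the optimal value of a
maximization problem whose objective is affine in these $N$ numbers and
whose feasible set does not depend on $r$. Monotonicity is not assumed
below.

\begin{theorem} \label{thmLinear}
  Let $n\geq1$, $2n+1\leq T$, and $B\geq1$. Suppose that a convex linear
  information scheme of cost $N$ on $\mathcal{M}(2n+1,\eps)$ has bias
  $\eps$, and that $|\widehat v_\omega(r)|\leq B$ for all $\omega$ and
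  all $r\in\mathcal{R}$ with $r\leq1$. Then
  $$
  4B^2N^3\geq\eps^2\,(1200\,\eps)^{-2n}.
  $$
\end{theorem}
\begin{proof}
  Let $\TTT$ be the $b$-ary tree of depth $n$. Map a node
  $v=(c_1,\dots,c_t)$ of the tree of depth $2n+1$ to
  $\bar v=(c_2,c_4,\dots)\in\TTT$. For $x\in[-1,1]^{\TTT}$, put
  $(Jx)_v=(-1)^{|v|}x_{\bar v}$. The payoffs $x_u$ and $-x_u$ are then
  offered at consecutive dates, and the step between these dates
  affects no payoff. By backward induction, the stopping value of $Jx$
  is $\Phi(|x|)$.

  Fix $\omega$, and put $g(x)=\widehat v_\omega(r_{(1+Jx)/2})$. Let
  $\sigma$ be a uniform array of signs, and define
  $h(y)=\EE_\sigma\, g(\sigma y/2)$, where the product is entrywise. The
  function $h$ is convex and even in each coordinate, so it is
  non-decreasing on $[0,1]^{\TTT}$. For $y$ in this cube, the average of
  $4h(y)-2$ over $\omega$ is within $4\eps$ of $\Phi(y)$.

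  The subgradients of $g$ at points with $\|x\|_\infty\leq1/2$ lie in a
  fixed subspace of dimension at most $N$, and have $\ell_1$ norm at
  most $4B$. By Auerbach's lemma \cite[Proposition 1.c.3]{lt}, this
  subspace has a basis $(e^j)$ with $\|e^j\|_1=1$, in which each
  coefficient of a vector is bounded by its $\ell_1$ norm. Put
  $\eta=(\eps/(2BN))^2$ and $\Lambda=\{u:\max_j|e^j_u|>\eta\}$. Then
  $|\Lambda|\leq N':=4B^2N^3/\eps^2$ and
  $\sum_{u\notin\Lambda}(e_u^j)^2\leq\eta$. The subgradient inequality
  at $\sigma y/2$ gives
  $$
  0\leq h(y)-h(y\one_\Lambda)
  \leq2B\sum_j\EE_\sigma\Big|\sum_{u\notin\Lambda}e_u^j\sigma_uy_u\Big|
  \leq2BN\sqrt\eta=\eps .
  $$
  Apply Lemma \ref{lemmaMain}, with $N'$ in place of $N$, to
  $G(y)=4h(y\one_\Lambda)-2$. Replacing $G$ by $4h-2$ changes the left
  side of \eqref{eqMain} by at most $72\eps$. Averaging over $\omega$
  then gives $(N')^{-1/(2n)}\leq8(72+72+\frac12)\eps\leq1200\eps$.
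\end{proof}

\subsection{Approximations tailored to one reward}

Another possibility is to design the approximation after seeing the
reward, and to use it for all starting states. A \emph{convex formula of
size $N$} consists of $N$ finite disturbance sequences and a convex
non-decreasing function $G:[0,1]^N\to[0,1]$. It approximates $v^r(z)$ by
$$
G\big(r(\zeta_1(z)),\dots,r(\zeta_N(z))\big),
$$
where $\zeta_i(z)$ is the state reached from $z$ under the $i$-th
sequence.

\begin{theorem} \label{thmSingle}
  Append to $\mathcal{M}(T,\eps)$ a further $k$ coordinates in $[0,1]$
  that stay constant in time. Take any collection of at most
  $\exp(2^k\eps/5)$ convex formulas, each of size
  $1\leq N<(300\eps)^{-2T}$. There is one reward $r\in\mathcal{R}$ with
  $r\leq1$ such that every formula in the collection differs from $v^r$
  by more than $\eps$ at some state.
\end{theorem}
\begin{proof}
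  For $i\in\{0,1\}^k$, draw independent arrays $y^i$ from
  $\mu=\frac15\sum_j\mu_j$, and put
  $$
  r(z,z')=\sum_{i}\sum_{u}y_u^i\,\big(1-3\|(z,z')-(z_u,i)\|_1\big)^+ .
  $$
  As in Lemma \ref{lemmaEmbed}, $r\in\mathcal{R}$, $r\leq1$, and
  $v^r(z_0,i)=\Phi(y^i)$. At $(z_0,i)$, a given formula returns
  $\widetilde G(y^i)$. Here $\widetilde G$ is the same for all $i$, is
  convex and non-decreasing, and depends on at most $N$ coordinates.
  The right side of \eqref{eqMain} exceeds $37\eps$, so
  $\int|\widetilde G-\Phi|\,\mathrm{d}\mu_j>2\eps$ for some $j$. As
  $|\widetilde G-\Phi|\leq1$, it follows that
  $\mu(|\widetilde G-\Phi|>\eps)\geq\eps/5$. The formula is therefore
  accurate at all $2^k$ states with probability at most
  $(1-\eps/5)^{2^k}<\exp(-2^k\eps/5)$. A union bound completes the
  proof.
\end{proof}

For example, take all formulas of these sizes that can be written with
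$K$ bits in some fixed encoding. One reward defeats all of them, and it
needs only $k=\log_2(K/\eps)+O(1)$ extra coordinates.

\section{Lower bounds under monotonicity}
\label{sec_monotone}

Without convexity, no subgradient is available. The proof below
constructs two random arrays instead. The first has the larger expected
stopping value, but it can be coupled to lie below the second on any
small set of nodes.

\begin{theorem} \label{thmMonotone}
  Let $1\leq n\leq T$ be an integer with $250\,\eps\sqrt n\leq\beta^n$.
  Every non-adaptive monotone scheme with bias $\eps$ on
  $\mathcal{M}(n,\eps)$ has cost $N>2^{n/8}$.
\end{theorem}
\begin{proof}
  Put $R=1+4\sqrt n$. The arrays will take values in $[-R-1,R]$, an
  interval of length $2R+1\leq11\sqrt n$. The proof has three steps.

  1) \emph{The array with the smaller value.} Give the edges of $\TTT$
  independent standard exponential variables $E_c$, indexed by their
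  lower endpoints. Let $S_u$ be the sum of $E_c-1$ along the path to
  $u$. Let $\widetilde S$ be this walk, frozen at its first value below
  $-R$, and put $x_u=\min(\widetilde S_u,R)$. Along one path, $x$ is a
  supermartingale that starts at zero, so its optimal stopping value is
  zero. Now $\Phi(x)$ is the random tree estimate of that value. Lemma
  \ref{lemmaTree} and $b\geq6/\eps^2$ give
  $\EE\Phi(x)\leq(2R+1)\eps$.

  2) \emph{The array with the larger value.} Take independent standard
  exponential variables $E_c'$, and independently mark each internal
  node with probability $1-e^{-1/n}$. Let $S_u'$ be $-1/8$ plus the sum
  of $E_c'-1+1/n$ along the path to $u$. On each path, let $\tau$ be the
  first node that is marked, is a leaf, or has $|S'|>R$. At such a node,
  put $x_u'=\min(S_u',R)$ if $S_u'\geq-R$. At all remaining nodes, put
  $x_u'=-R-1$.

  Fix one path. On it, $S'$ differs by at most one from a martingale
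  that starts at zero and has increments of variance one. By
  Kolmogorov's inequality, $S'$ leaves $[-R,R]$ by time $n$ with
  probability at most $1/16$. Independently, the path has no mark with
  probability $e^{-1}$. The expected depth of $\tau$ is therefore at
  least $15n/(16e)$, and optional stopping gives
  $\EE S_\tau'\geq15/(16e)-1/8$. At a lower exit,
  $S_\tau'-x_\tau'\leq1$. At an upper exit, this difference is the
  overshoot, which has conditional mean one by the memoryless property.
  Otherwise it is zero. Since $\tau$ is a stopping rule on the tree,
  $$
  \EE\Phi(x')\geq\EE x_\tau'
  \geq\frac{15}{16e}-\frac18-\frac1{16}>\frac17 .
  $$

  3) \emph{A coupling.} Suppose $N\leq2^{n/8}$, and fix a set $\Lambda$
  of at most $N$ nodes. For each internal node, choose one child whose
  subtree contains the most nodes of $\Lambda$. As in
  \cite{sleator_tarjan}, call this child heavy and the others light.
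  Passing to a light child at least halves the count, so the path to a
  node of $\Lambda$ contains at most $n/8$ light children.

  For a light child $c$, put $E_c'=E_c$. For the heavy child $c$ of $u$,
  mark $u$ exactly when $E_c<1/n$. Put $E_c'=E_c-1/n$ if $u$ is
  unmarked, and draw $E_c'$ afresh otherwise. By the memoryless
  property, the marks and the variables $E_c'$ have the law required in
  the second step.

  Let $u\in\Lambda$ satisfy $x_u'>-R-1$. Then $u$ has no marked
  ancestor, and $S'\geq-R$ on the whole path to $u$. On this path, the
  increments of $S'$ and $S$ agree at heavy children and differ by
  $1/n$ at light children. Hence $S\geq S'\geq-R$ throughout, the walk
  $S$ has not been frozen, and $x_u\geq x_u'$. Thus $x'\leq x$ on all of
  $\Lambda$.

  Rescale $x,x'$ to arrays $y,y'$ in $[0,1]^{\TTT}$. For each seed,
  $G_\omega(y)=\beta^{-n}\widehat v_\omega(r_y)$ is non-decreasing and
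  depends on at most $N$ coordinates. The coupling shows that the
  expectation of $G_\omega(y')$ is at most that of $G_\omega(y)$. The
  laws of $y$ and $y'$ do not depend on $\omega$, and
  $G_\omega(0)\leq G_\omega\leq G_\omega(\one)$ on the cube, so Fubini's
  theorem applies. With $\eps'=\beta^{-n}\eps$, it gives
  $$
  2\eps'\geq\EE\Phi(y')-\EE\Phi(y)\geq\frac1{77\sqrt n}-\eps' .
  $$
  This contradicts $250\,\eps'\sqrt n\leq1$.
\end{proof}

\section{Comparison with unrestricted schemes}
\label{sec_free}

The results of \cite{chen_goldberg,beck} already show that the costs in
Theorem \ref{thmMain} are caused by the restriction on the scheme. The
bound in \cite{chen_goldberg} is exponential in $\eps^{-2}$, however,
and so does not settle this point for Theorem \ref{thmMonotone}. This
section supplies a bound that does, with no attempt to optimize it. The
scheme iterates the martingale dual of \cite{rogers,haugh_kogan}, as
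proposed by Chen and Glasserman \cite{chen_glasserman}. The analysis
compares a pathwise minimum with a threshold rule, in the spirit of
\cite{chen_goldberg}.

Consider a finite horizon $T$ and payoffs $g_t=\beta^tr(Z_t)$ with
$r\leq1$. Let $V_t$ be the optimal stopping value from time $t$, and let
$\EE_t$ denote conditional expectation at that time. Put $U_t^{(0)}=1$
and
\begin{equation} \label{eqDual}
  U_t^{(j+1)}=\EE_t\max_{t\leq s\leq T}
  \Big(g_s-\sum_{i=t}^{s-1}\big(U_{i+1}^{(j)}-\EE_iU_{i+1}^{(j)}\big)\Big).
\end{equation}
Each $U_t^{(j)}$ is a function of $Z_t$.

\begin{lemma} \label{lemmaDual}
  For all $j$ and $t$, $0\leq U_t^{(j)}-V_t\leq(7/8)^j$, and the maximum
  in \eqref{eqDual} lies in $[0,1]$.
\end{lemma}
\begin{proof}
  Assume inductively that $U=U^{(j)}$ is a supermartingale with
  $g\leq U\leq1$ and $U-V\leq\delta=(7/8)^j$. Any supermartingale that
  dominates $g$ also dominates $V$. Put $c_t=U_t-\EE_tU_{t+1}\geq0$ and
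  $$
  M_t=\min_{t\leq s\leq T}\Big(\sum_{i=t}^{s-1}c_i+U_s-g_s\Big).
  $$
  The maximum in \eqref{eqDual} equals $U_t-M_t$. Since
  $0\leq M_t\leq U_t-g_t$ and $M_t\leq c_t+M_{t+1}$, this maximum lies
  in $[g_t,1]$, and $U_t^{(j+1)}=U_t-\EE_tM_t$ is again a
  supermartingale between $g$ and $1$.

  Let $\tau$ be the first $s\geq t$ at which $U_s-g_s\leq\delta/4$, or
  $s=T$, or $\sum_{i=t}^sc_i>\delta/4$. If $M_t\leq\delta/4$, the first
  of these conditions holds at $\tau$, so that
  $U_\tau-V_\tau\leq\delta/4$. As $V$ is a supermartingale,
  $$
  U_t-V_t\leq\EE_t\Big[\sum_{i=t}^{\tau-1}c_i+U_\tau-V_\tau\Big]
  \leq\frac\delta2+\delta\,\PP_t\Big(M_t>\frac\delta4\Big)
  \leq\frac\delta2+4\,\EE_tM_t .
  $$
  Hence $U_t^{(j+1)}-V_t\leq\frac34(U_t-V_t)+\delta/8\leq\frac78\delta$.
\end{proof}

\begin{theorem} \label{thmFree}
  There is an absolute constant $C$ such that, for $\eps\leq1/2$, every
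  model admits a non-adaptive scheme with error $\eps$ and cost at most
  $(2T)^{C\log^2(1/\eps)}$ in the finite case. The same holds in the
  perpetual case with $T_\eps$ in place of $T$.
\end{theorem}
\begin{proof}
  Estimate $U_t^{(j+1)}$ at a state by simulating $K$ paths from it. On
  each path, replace $U_{i+1}^{(j)}$ by one recursive estimate, and
  replace $\EE_iU_{i+1}^{(j)}$ by the average of recursive estimates at
  $K$ fresh successors. Average the $K$ maxima and truncate the result
  to $[0,1]$. The simulated states do not depend on $r$.

  Let $e_j$ be the largest mean absolute error at level $j$, over all
  times and states, and let $N_j$ be the largest number of evaluations.
  Then $e_0=N_0=0$ and
  $$
  e_{j+1}\leq T(2e_j+K^{-1/2})+K^{-1/2},\qquad
  N_{j+1}\leq K(T+1)+KT(K+1)N_j .
  $$
  Therefore $e_j\leq2(2T)^jK^{-1/2}$ and $N_j\leq(4TK^2)^j$. Take
  $j=\lceil\log(2/\eps)/\log(8/7)\rceil$ and
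  $K=\lceil16(2T)^{2j}/\eps^2\rceil$, and apply Lemma \ref{lemmaDual}.
  The perpetual case follows by truncation at $T_\eps$, with $\eps/2$ in
  place of $\eps$.
\end{proof}

In the finite case with $\eps=1/(250\sqrt T)$, the worst-case costs thus
compare as follows. Convexity preserving schemes need
$\exp(\Theta(T\log T))$ evaluations, and non-adaptive monotone schemes
need more than $2^{T/8}$. An unrestricted non-adaptive scheme needs at
most $\exp(O(\log^3T))$.

\section{Final thoughts}
\label{sec_conclusion}

Among schemes that are convex and monotone in the reward, the random
tree has the best dimension-free error up to an absolute constant. Any
substantial improvement must restrict the models or the rewards, or
give up one of the two properties. For Bermudan options, these
properties are static no-arbitrage relations. A larger payoff is worth
at least as much, and an option on a mixture of payoffs is worth no
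more than the same mixture of options. By Theorem \ref{thmMain}, an
accurate general pricing rule of subexponential cost must violate one
of these relations for some seed and some payoffs. The lower bounds also
apply to any class of Markov decision processes that contains the
stopping problems of Lemma \ref{lemmaEmbed}.

Several questions remain open. Theorem \ref{thmMonotone} is proved only
for non-adaptive schemes, and this paper does not determine whether a
monotone scheme can be polynomial in $T$ at fixed accuracy. The hard
models store the past disturbances in the state, as a path dependent
option does. It would be of interest to know whether the same bounds
hold for a multi-asset Black--Scholes model whose reward depends only
on the current prices.

\end{document}
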